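# A Sharp Phase Transition in Robust Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained classifiers are often much less robust on one class than on average, and the training set is a poor guide to which class this will be. Existing bounds on the worst-class robust error need polynomially many examples per class in the number $K$ of classes. We determine when this cost is necessary, for data in the unit ball that a linear classifier of spectral norm one separates with margin $\gamma$. For every $1/\sqrt{17}<\gamma<1$ there is a critical $\ell_2$ attack radius $\epsilon_c(\gamma)>0$, which we identify exactly. Below it, polylogarithmically many examples per class make every class robust. From $\epsilon_c(\gamma)$ up to $\gamma/\sqrt2$, every learner needs $\Omega(K)$ examples per class, although a perfectly robust classifier exists and logarithmically many examples per class still give small average robust error. Our upper bound tolerates margin violations and holds in a range where maximum-margin training provably fails.

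## 1 Introduction

Small perturbations of the input can change the prediction of an accurate classifier, and adversarial training is the usual defense (Madry et al., 2018). Its benefits are unevenly shared. Even on balanced data, some classes end up far more vulnerable than others (Benz et al., 2020; Xu et al., 2021). The study of *robust fairness* therefore measures a model by its robust error on the worst class.

Jin et al. (2025) showed that this is partly a problem of generalization. Class-wise robust accuracies differ between training and test data, and reweighting the classes can widen the difference. They gave a PAC-Bayesian bound on the worst-class robust error in terms of the spectral norms of the weights and of the empirical confusion matrix. Even for one layer with orthonormal rows, that bound needs at least order $K^2$ examples per class. Applying a standard margin bound to each class separately lowers this to order $K$. The average robust error needs only logarithmically many. Is the remaining factor $K$ a defect of the analysis, a defect of the training method, or a real cost? And what does the adversary have to do with it?

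In this work, we answer these questions for the one-layer case of their model, which includes a linear head on a fixed representation. For each margin $1/\sqrt{17}<\gamma<1$, the problem passes through three phases as the attack radius grows. The table gives the number of examples per class needed for small constant error.

| Attack radius | Average robust error | Worst-class robust error |
|---|---|---|
| $0\le\epsilon<\epsilon_c(\gamma)$ | $O(\log K)$ | $O(\log^3K)$ |
| $\epsilon_c(\gamma)\le\epsilon<\gamma/\sqrt2$ | $O(\log K)$ | $\widetilde\Theta(K)$ |
| $\epsilon\ge\gamma/\sqrt2$ | impossible | impossible |

In the middle phase, clean accuracy on every class is cheap, and so is robustness on average. Robustness on every class costs exponentially more. Our contributions are the following.

- We locate the transition exactly. The lower bound holds for all learners, including those that output deep networks. Below the transition we give a new learner, which to our knowledge is the first in this setting with polylogarithmic per-class sample complexity (Sec. 3).
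- We show that in the middle phase, with $o(K)$ examples per class, a learner can be forced to choose between one class and the average of all the others. We also show that maximum-margin training needs $\Omega(K)$ examples per class in part of the first phase (Sec. 4).

## 2 Preliminaries

**Basic setting.** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let the labels be $[K]$ with $K\ge2$. A data distribution is a tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ of distributions on $\mathcal X$. The training set $\mathcal S$ contains $m$ independent draws from each. For $A\subseteq[K]$, $\mathcal S_A$ denotes the examples with labels in $A$. We write $t^+=\max(t,0)$, and $C$ denotes an absolute constant that may change from line to line.

Let $\mathcal W=\{W\in\mathbb R^{K\times d}:\|W\|_2\le1\}$. The rows of any $W\in\mathcal W$ satisfy $\|w_j\|\le1$ and $\|w_i-w_j\|\le\sqrt2$. The margin of $W$ at $(x,j)$ is $w_j\cdot x-\max_{i\ne j}w_i\cdot x$. Fix $\gamma\in(0,1]$. An example is an *inlier* of $W$ if its margin is at least $\gamma$, and an *outlier* otherwise. The best worst-class margin error is
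$$\mathrm{opt}_\gamma(\mathcal D)=\inf_{W\in\mathcal W}\ \max_j\ \mathbb P_{x\sim\mathcal D_j}\big[(x,j)\text{ is an outlier of }W\big].$$
We call $\mathcal D$ *$\gamma$-separable* if some $W\in\mathcal W$ almost surely has no outliers. Other bounds on $\|x\|$ and $\|W\|_2$ reduce to this setting by rescaling.

**Adversarial setting.** A classifier $g:\mathbb R^d\to[K]$ is *robustly correct* at $(x,j)$ if $g(z)=j$ whenever $\|z-x\|\le\epsilon$. Let $\mathrm{err}_j(g)$ be the probability under $\mathcal D_j$ that it is not. The worst-class robust error is $\max_j\mathrm{err}_j(g)$. This is the largest column sum $\|\mathcal C^g_{\mathcal D'}\|_1$ of the robust confusion matrix under an optimal attack. Put
$$\rho=\gamma-\sqrt2\,\epsilon .$$
If $\rho>0$, then every $W\in\mathcal W$ is robustly correct on its inliers.

**Sample compression.** We use a class-wise form of the compression bound of Littlestone & Warmuth (1986). Consider a sample with $n$ examples per class. A *token* consists of a position in the sample and one of $K+4$ symbols, used for labels, signs and punctuation. For $A\subseteq[K]$, an *$A$-decoder of length $q$* is a fixed rule that builds a classifier from

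- a string of $q$ tokens and the examples at the positions they name, and
- all examples of the classes outside $A$.

Shorter strings are padded. We also allow classifiers that predict a group of labels. In that case $\mathrm{err}_j$ refers to predicting the group that contains $j$.

**Lemma 2.1.** *Fix an $A$-decoder of length $q\ge1$. With probability at least $1-\delta$, every classifier $g$ that it can output satisfies*
$$\sum_{j\in A}\mathrm{err}_j(g)\le\frac{2M_A(g)+Cq\ln(2nK/\delta)}{n},$$
*where $M_A(g)$ counts the examples of $\mathcal S_A$ at which $g$ is not robustly correct.*

We also use the multiclass perceptron, run on attacked points.

**Lemma 2.2.** *Let $\rho>0$, $W\in\mathcal W$ and $\emptyset\neq A\subseteq[K]$. There is a classifier $g_A:\mathbb R^d\to A$ that is robustly correct on all inliers of $W$ in $\mathcal S_A$. It can be rebuilt from $A$, at most $8|A|/\rho^2$ tokens, and the examples they name.*

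*Proof.* See App. B for both lemmas. $\square$

**Problem definition.** We study the minimax risks
$$R_{\rm worst}(m)=\inf_{\hat g}\sup_{\mathcal D}\ \mathbb E\max_j\mathrm{err}_j(\hat g),\qquad R_{\rm avg}(m)=\inf_{\hat g}\sup_{\mathcal D}\ \mathbb E\,\frac1K\sum_j\mathrm{err}_j(\hat g).$$
The supremum is over $\gamma$-separable distributions. The infimum is over all possibly randomized learners, which know $\gamma$ and $\epsilon$ and may output any classifier.

## 3 Worst-class robust error and the critical radius

The transition is governed by an optimization problem in three dimensions. For $a,b$ in the unit ball $\mathbb B^3$ of $\mathbb R^3$, define
$$\varphi(a)=a_1-a_2^+,\qquad \psi(b)=\frac{b_2+\sqrt{b_2^2+b_3^2}}{2}-b_1^+,$$
and let
$$\gamma^*(\epsilon)=\max\Big\{\min\{\varphi(a),\psi(b)\}\ :\ a,b\in\mathbb B^3,\ \|a-b\|\le2\epsilon\Big\}.\tag{1}$$
Informally, $a$ is a point from a rare subpopulation of one class and $\varphi(a)$ is its margin. The point $b$ looks like a typical member of another class, and $\psi(b)$ is the largest margin it can appear to have for that class. The learner is in trouble when the adversary can move both to the same place.

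**Remark 1 (Difference with previous work).** The bounds of Li & Liu (2023), Saito et al. (2023) and Jin et al. (2025) hold uniformly over a set of models, so each class must pay for its boundaries with all other classes. Our learner constructs most of these boundaries from the examples of the other classes, and Lem. 2.1 charges nothing for those examples.

**Theorem 3.1.** *Let $K\ge2$, $m\ge1$, $\gamma\in(0,1]$, $\epsilon\ge0$ and $\ell=\ln(2mK)$. The upper bounds below hold in every dimension, and the lower bounds hold for $d\ge K^2$.*

1. *If $\gamma>\gamma^*(\epsilon)$, then*
$$R_{\rm worst}(m)\le\frac{C\,\ell^3}{(\gamma-\gamma^*(\epsilon))^4\,m}.$$
2. *If $\gamma\le\gamma^*(\epsilon)$, then*
$$R_{\rm worst}(m)\ge\min\Big\{\frac14,\ \frac{K-1}{16\,m}\Big\}.$$
3. *If $\gamma>\sqrt2\,\epsilon$, then*
$$R_{\rm avg}(m)\le\frac{C\,\ell}{\rho^2m}\qquad\text{and}\qquad R_{\rm worst}(m)\le\frac{CK\ell}{\rho^2m}.$$
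4. *If $\gamma\le\sqrt2\,\epsilon$, then $R_{\rm avg}(m)\ge1-1/K$ and $R_{\rm worst}(m)=1$.*

The first part is a special case of a bound that holds for all distributions.

**Proposition 3.2.** *Suppose $\Delta=\gamma-\gamma^*(\epsilon)>0$. There is a learner such that, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\underbrace{\max_j\mathrm{err}_j(\hat g)}_{\text{Worst-class robust error}}\ \le\ \underbrace{\frac{C\ln K}{\Delta}\,\mathrm{opt}_\gamma(\mathcal D)}_{\text{Clean margin error}}\ +\ \underbrace{\frac{C\ln^2K\,\ln(2mK/\delta)}{\Delta^4\,m}}_{\text{Sampling error}}.$$

*Proof.* See Sec. 3.1 for both statements. $\square$

**Remark 2.** For $1/\sqrt{17}<\gamma<1$, the critical radius is
$$\epsilon_c(\gamma)=\min\{\epsilon:\gamma^*(\epsilon)\ge\gamma\}.$$
By Lem. 3.3 below, $0<\epsilon_c(\gamma)<\gamma/\sqrt2$, so all three phases occur. For $\gamma=1/2$, that lemma and the pair $a=(1/2,0,\sqrt3/2)$, $b=(0,0,1)$ give $0.18<\epsilon_c<0.26$, while the average error stays easy up to radius $0.35$. For $\gamma\le1/\sqrt{17}$, the worst class is expensive even without an adversary.

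**Remark 3.** Prop. 3.2 does not depend on $d$. It applies to a linear head on any fixed representation in the unit ball, under any attack that moves the representation by at most $\epsilon$. The lower bound also holds for data separated by ReLU networks of any depth with layers of spectral norm one (App. F). We do not determine a threshold for networks whose hidden layers are learned.

### 3.1 Sketch of Proof

We first record the shape of the threshold curve.

**Lemma 3.3.** *The function $\gamma^*$ is nondecreasing and $\sqrt2$-Lipschitz, and $\gamma^*(0)=1/\sqrt{17}$. Moreover, $\gamma^*(\epsilon)>\sqrt2\,\epsilon$ for $\epsilon<1/\sqrt2$, and $\gamma^*(\epsilon)\ge1$ otherwise. In particular, $\Delta>0$ implies $\rho\ge\Delta$.*

*Proof.* See App. C. $\square$

Suppose we want to protect a class whose weight vector is approximately $u$. Let $w$ be the weight vector of another class. The spectral norm constraint makes $w$ nearly orthogonal to $u$ for all but a few classes. We replace $w$ by the shortest vector $v\perp u$ that achieves the margin on that other class's own examples. Minimality gives $(w-v)\cdot v\ge0$. The next lemma shows that, above the threshold, the region where $v$ achieves the margin is out of reach of the protected class.

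**Lemma 3.4.** *Let $u,w,v\in\mathbb R^d$ satisfy $\|u\|,\|w\|\le1$, $u\cdot w=u\cdot v=0$ and $(w-v)\cdot v\ge0$. For all $x,x'\in\mathcal X$ with $\|x-x'\|\le2\epsilon$,*
$$\min\big\{u\cdot x-(w\cdot x)^+,\ \ v\cdot x'-(u\cdot x')^+\big\}\le\gamma^*(\epsilon).$$

*Proof.* See App. C. $\square$

This yields a classifier between a small group $I$ of classes and a large group $J$ that has two descriptions, one for each group. The description for $I$ has length independent of $|J|$.

**Lemma 3.5.** *Let $\Delta>0$, $\eta=\Delta/8$ and $K-1\ge\eta^{-2}$. Let $I,J\subseteq[K]$ be disjoint, with $1\le|I|\le|J|$. There are an $I$-decoder of length $C|I|/\eta^4$ and a $J$-decoder of length $C|J|/\eta^4$ with the following property.*

*Whenever some $W\in\mathcal W$ has at most $r$ outliers in each class of the sample, both decoders can output the same classifier $g_{I,J}:\mathbb R^d\to\{I,J\}$, which is robustly correct on all but at most $3r/\eta$ examples of each class in $I\cup J$.*

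*Proof.* See App. D. $\square$

By Lem. 2.1, $g_{I,J}$ has small average error over each of the two groups. We apply this to groups of sizes $1,2,4,\dots$, ordered by importance.

**Lemma 3.6.** *Let $\Delta>0$, and fix a probability vector $\lambda$ on $[K]$. There is a learner that uses $n$ examples per class and, for every $\mathcal D$, with probability at least $1-\delta$ outputs $g$ with*
$$\sum_j\lambda_j\,\mathrm{err}_j(g)\le C\ln K\left(\frac{\mathrm{opt}_\gamma(\mathcal D)}{\Delta}+\frac{\ln(2nK/\delta)}{\Delta^4n}\right).$$

*Proof.* See App. E. $\square$

Prop. 3.2 follows by calling this learner $O(\log K)$ times, updating $\lambda$ on held-out data, and taking a vote (App. E).

For the lower bound, we place copies of an optimal pair $(a,b)$ from (1) between class $K$ and each other class. Class $K$ then has $K-1$ rare subpopulations. Until one of them has been sampled, its attacked version cannot be told apart from the attacked points of the neighboring class.

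**Lemma 3.7.** *Let $\gamma\le\gamma^*(\epsilon)$, $d\ge K^2$ and $\pi\in(0,1]$. For every learner there is a $\gamma$-separable $\mathcal D$ such that*
$$\mathbb E\Big[\mathrm{err}_K(\hat g)+\frac1{K-1}\sum_{j<K}\mathrm{err}_j(\hat g)\Big]\ge\pi\Big(1-\frac{2\pi m}{K-1}\Big).$$

*Proof.* See App. F. $\square$

App. F also assembles Thm. 3.1 from these results.

## 4 Consequences for reweighting and spectral regularization

**An unavoidable trade-off.** Take $\pi=1$ and $m=o(K)$ in Lem. 3.7. The expected robust error of one class and the expected average robust error of the others then sum to at least $1-o(1)$. The constant classifier that always predicts class $K$ already achieves a sum of $1$. So robust accuracy $t$ on the vulnerable class costs at least $t-o(1)$ in the average robust accuracy of the rest, whatever the training method. In the middle phase this happens although a linear classifier has zero robust error on every class.

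**Maximum-margin training misses the threshold.** The hard-margin multiclass SVM is the matrix of least Frobenius norm with margin at least $1$ on the training set. It describes the limiting direction of gradient descent on the cross-entropy loss for separable data (Soudry et al., 2018). Its definition does not involve example weights, which matches the observed loss of effect of reweighting during training (Byrd & Lipton, 2019).

**Proposition 4.1.** *Let $\epsilon=0$ and $d\ge2K-1$. There is a $\sqrt{3/19}$-separable distribution on which, whenever $m<(K-1)/5$, the hard-margin SVM has worst-class error above $4/5$ with probability one.*

*Proof.* See App. G. $\square$

Since $\sqrt{3/19}\approx0.397$ exceeds $1/\sqrt{17}\approx0.243$, our learner handles this distribution with $O(\log^3K)$ examples per class.

**What the training confusion matrix can detect.** For the same distribution, App. G gives two matrices in $\mathcal W$ with margin $\sqrt{3/19}$ on the whole training set. One makes no test errors. The other has a test confusion matrix $\mathcal C$, with zero diagonal, such that
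$$\|\mathcal C\|_1\ge1-\frac m{K-1},\qquad\|\mathcal C\|_2\le\frac1{\sqrt{K-1}}.$$
A penalty on the training confusion matrix cannot separate them. Jin et al. (2025) found the ratio $\|\mathcal C\|_1/\|\mathcal C\|_2$ to be close to one on random matrices. Here it has the largest possible order, $\sqrt K$.

## 5 Conclusion

For spectrally normalized linear classifiers, the per-class sample complexity of robust fairness jumps from polylogarithmic to linear in the number of classes, exactly on the curve $\gamma=\gamma^*(\epsilon)$. The average robust error shows no jump there. On one side of the curve, the worst class can generalize exponentially faster than under maximum-margin training. On the other side, no method can avoid the cost. The optimal logarithmic factors, the dependence on the distance to the curve, and the case of learned representations remain open.

## References

- M. Bădoiu and K. Clarkson. Smaller core-sets for balls. SODA, 2003.
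- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- P. Benz, C. Zhang, A. Karjauv and I. S. Kweon. Robustness may be at odds with fairness: An empirical study on class-wise accuracy. arXiv:2010.13365, 2020.
- A. Blum, N. Haghtalab, A. Procaccia and M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
- J. Byrd and Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.
- J. Chen, Q. Zhang and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. NeurIPS, 2018.
- K. Crammer and Y. Singer. Ultraconservative online algorithms for multiclass problems. JMLR, 2003.
- V. Feldman. Does learning require memorization? A short tale about a long tail. STOC, 2020.
- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- Y. Hu, F. Wu, H. Zhang and H. Zhao. Understanding the impact of adversarial robustness on accuracy disparity. ICML, 2023.
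- G. Jin, S. Wu, J. Liu, T. Huang and R. Mu. Enhancing robust fairness via confusional spectral regularization. ICLR, 2025.
- B. Li and W. Liu. WAT: Improve the worst-class robustness in adversarial training. AAAI, 2023.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.
- X. Ma, Z. Wang and W. Liu. On the tradeoff between robustness and fairness. NeurIPS, 2022.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning with unknown perturbation sets. COLT, 2021.
- E. Morvant, S. Koço and L. Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. ICML, 2012.
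- B. K. Natarajan. On learning Boolean functions. STOC, 1987.
- H. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. NeurIPS, 2018.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- Y. Saito, S. Matsuo, S. Uchida and D. Suehiro. Bounding the worst-class error: A boosting approach. arXiv:2310.14890, 2023.
- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar and A. Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- H. Xu, X. Liu, Y. Li, A. K. Jain and J. Tang. To be robust or to be fair: Towards fairness in adversarial training. ICML, 2021.
- Y. Zhang, J. Peng and Y. Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
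- Z. Zhu, G. Jin, H. Zhu et al. Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732, 2026.

## Appendix A. Related work

**Explanations of robust unfairness.** Xu et al. (2021), Ma et al. (2022) and Hu et al. (2023) study parametric models, mainly two-class Gaussian mixtures, whose classes differ in variance or frequency. There the optimal robust linear classifier is itself unfair. In our setting the optimal classifier makes no errors, and the disparity comes entirely from finite samples.

**Worst-class generalization.** The closest work is Jin et al. (2025), which builds on Morvant et al. (2012) and was carried over to long-tailed data by Zhu et al. (2026). Li & Liu (2023) and Saito et al. (2023) give Rademacher bounds for the worst class. Margin bounds such as that of Bartlett et al. (2017) can also be applied class by class. App. G shows that no bound holding uniformly over $\mathcal W$ can give the rate of Thm. 3.1(1).

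**Sample complexity of robustness.** Schmidt et al. (2018) show that robustness can raise the sample complexity of a Gaussian model. Montasser (2026) and Hanneke & Shaeiri (2026) show that it adds no distribution-free cost for binary VC classes. Zhang et al. (2026) find transitions in the attack radius for nonparametric rates. These results concern the overall risk.

**Borrowed techniques.** Compression was applied to the robust loss by Montasser et al. (2019). Lem. 2.2 combines the multiclass perceptron (Crammer & Singer, 2003) with the use of an online learner on attacked points (Montasser et al., 2021). App. D uses a greedy core-set argument in the style of Bădoiu & Clarkson (2003) and Maurey's sampling argument (Pisier, 1981). The weight doubling in App. E comes from collaborative learning (Blum et al., 2017; Chen et al., 2018; Nguyen & Zakynthinou, 2018). Those algorithms draw extra examples from heavily weighted distributions, which Lem. 3.5 lets us avoid. The lower bound draws on the role of rare subpopulations (Feldman, 2020) and on the difficulty of learning from positive examples alone (Natarajan, 1987).

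## Appendix B. Proofs of Lem. 2.1 and Lem. 2.2

Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX=\mu$. Then $\mathbb Ee^{-X}\le e^{-\mu/2}$ and $\mathbb Ee^{X}\le e^{2\mu}$. Markov's inequality gives
$$\mathbb P[\mu>2X+2t]\le e^{-t},\qquad\mathbb P[X>2\mu+t]\le e^{-t}.\tag{2}$$

**Proof of Lem. 2.1.** Fix a string of tokens. Condition on the examples it names and on all examples outside $\mathcal S_A$. This fixes $g$. The robust losses on the remaining examples of $\mathcal S_A$ are independent. Their sum is at most $M_A(g)$ and has mean at least $n\sum_{j\in A}\mathrm{err}_j(g)-q$. Apply the first inequality of (2) with $t=q\ln(nK(K+4))+\ln(1/\delta)$, and take a union bound over the $(nK(K+4))^q$ strings. $\square$

**Proof of Lem. 2.2.** Start from $V=(v_j)_{j\in A}=0$. For an inlier $(x,j)\in\mathcal S_A$ and a label $i\in A\setminus\{j\}$, let
$$z=x-\epsilon\,\frac{v_j-v_i}{\|v_j-v_i\|},$$
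with $z=x$ if $v_j=v_i$. This point minimizes $(v_j-v_i)\cdot z$ over the $\epsilon$-ball around $x$. As long as some choice has $(v_j-v_i)\cdot z\le0$, add $z$ to $v_j$ and subtract it from $v_i$. One token, naming $x$ and $i$, determines the update.

We have $\|z\|\le2$ and $(w_j-w_i)\cdot z\ge\rho$. After $t$ updates, therefore, $\|V\|_F^2\le8t$ and
$$t\rho\le\sum_{j\in A}v_j\cdot w_j\le\sqrt{8t\,|A|}.$$
So $t\le8|A|/\rho^2$. At termination, $g_A(z)=\arg\max_{j\in A}v_j\cdot z$, with a fixed rule for ties, is robustly correct on all inliers in $\mathcal S_A$. $\square$

## Appendix C. Proofs of Lem. 3.3 and Lem. 3.4

**Proof of Lem. 3.3.** Monotonicity is immediate. Both $\varphi$ and $\psi$ are $\sqrt2$-Lipschitz. A pair that is feasible at $\epsilon'>\epsilon$ becomes feasible at $\epsilon$ once each point moves toward the other by at most $\epsilon'-\epsilon$. This proves the Lipschitz bound.

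At $\epsilon=0$ we have $a=b$. Suppose $\varphi(a),\psi(a)\ge t>0$. Then $a_1\ge t+a_2^+$, and
$$\sqrt{1-t^2}\ \ge\ \sqrt{a_2^2+a_3^2}\ \ge\ 2t+2a_1-a_2\ \ge\ 4t .$$
Hence $t\le1/\sqrt{17}$. The point $a=(1,0,4)/\sqrt{17}$ attains this value.

For $t\in(0,1)$, take $a=(t,0,\sqrt{1-t^2})$ and $b=(0,t^2,\sqrt{1-t^4})$. Then $\varphi(a)=t$ and $\psi(b)=(1+t^2)/2\ge t$, while
$$\|a-b\|^2=2-2\sqrt{(1-t^2)(1-t^4)}<2t^2 .$$
If $0<\epsilon<1/\sqrt2$, this pair satisfies $\|a-b\|<2\epsilon$ at $t=\sqrt2\,\epsilon$, and so also at a slightly larger $t$. Thus $\gamma^*(\epsilon)>\sqrt2\,\epsilon$.

For $\epsilon\ge1/\sqrt2$, the pair $a=(1,0,0)$, $b=(0,1,0)$ gives $\gamma^*(\epsilon)\ge1$. The last claim follows because $\gamma\le1$. $\square$

**Proof of Lem. 3.4.** Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+2}$, and put
$$\tilde u=\big(u,\sqrt{1-\|u\|^2},0\big),\qquad\tilde w=\big(w,0,\sqrt{1-\|w\|^2}\big).$$
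These vectors are orthonormal. Let $Q$ be the orthogonal projection onto the complement of their span. For $y\in\mathbb R^d$ define
$$\Theta(y)=(u\cdot y,\ w\cdot y,\ \|Qy\|).$$
The map $\Theta$ preserves norms and is $1$-Lipschitz. Hence $a=\Theta(x)$ and $b=\Theta(x')$ are feasible in (1). The first term of the minimum equals $\varphi(a)$.

For the second term, note that
$$\|v-\tilde w/2\|^2=\tfrac14-(w-v)\cdot v\le\tfrac14,$$
and that $v-\tilde w/2$ is orthogonal to $\tilde u$. The component of $x'$ orthogonal to $\tilde u$ has norm $\sqrt{b_2^2+b_3^2}$. Therefore
$$v\cdot x'=\frac{b_2}2+(v-\tilde w/2)\cdot x'\le\frac{b_2+\sqrt{b_2^2+b_3^2}}2 .$$
So the second term is at most $\psi(b)$, and the minimum is at most $\gamma^*(\epsilon)$. $\square$

## Appendix D. Proof of Lem. 3.5

We may take $r$ to be an integer between $0$ and $n$. For $x\in\mathcal X$ we have $\sum_l(w_l\cdot x)^2\le1$. Since $K-1\ge\eta^{-2}$, among any $K-1$ labels there is one with $|w_l\cdot x|\le\eta$. Every inlier $(x,y)$ therefore has $w_y\cdot x\ge\gamma-\eta$, and so
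$$w_y\cdot x\ge(w_l\cdot x)^++\gamma-\eta\qquad\text{for all }l\ne y.\tag{3}$$

**Step 1: approximate the rows in $I$.** For $i\in I$, start from $u_i=0$. While some $x\in\mathcal S_{I\cup J}$ has $|(w_i-u_i)\cdot x|>\eta$, add $\eta\,\mathrm{sign}((w_i-u_i)\cdot x)\,x$ to $u_i$ and project onto the unit ball.

Each update lowers $\|u_i-w_i\|^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates. Each is described by one token, giving the example and the sign. At the end,
$$\|u_i\|\le1,\qquad|(w_i-u_i)\cdot x|\le\eta\quad\text{for all }x\in\mathcal S_{I\cup J}.\tag{4}$$

**Step 2: set aside a few classes of $J$.** Let $P$ be the orthogonal projection onto $\mathrm{span}\{u_i:i\in I\}$. Put
$$J_0=\{j\in J:\|Pw_j\|>\eta\},\qquad J_1=J\setminus J_0 .$$
Since $\sum_j\|Pw_j\|^2=\|WP\|_F^2\le|I|$, we have $|J_0|\le|I|/\eta^2$.

For $j\in J_1$ let $w_j'=w_j-Pw_j$, so that $\|w_j'\|\le1$ and $\|w_j'-w_j\|\le\eta$. Define
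$$F(x)=\max_{i\in I}(u_i\cdot x)^+,\qquad s(v,x)=v\cdot x-F(x)-\gamma+3\eta .$$
By (3) and (4), for all $i\in I$ and $j\in J_1$,
$$u_i\cdot x-(w_j'\cdot x)^+\ge\gamma-3\eta\quad\text{for every inlier }x\in\mathcal S_{\{i\}},\tag{5}$$
$$s(w_j',x)\ge0\quad\text{for every inlier }x\in\mathcal S_{\{j\}}.\tag{6}$$
Also, $s(w_j',x)\ge-3$ on all of $\mathcal X$.

**Step 3: fit each class of $J_1$ on its own examples.** Fix $j\in J_1$. We maintain a closed convex set $\mathcal V$, initially $\ker P$, and its point $v$ of least norm. We will show that $w_j'$ always belongs to $\mathcal V$, so that $\|v\|\le1$.

In each round, let
$$B=\{x\in\mathcal S_{\{j\}}:s(v,x)<-4\eta\},$$
counted with multiplicity. If $|B|\le3r/\eta$, stop and set $v_j=v$.

Otherwise, consider tuples of $\lceil4/\eta^2\rceil$ examples from $B$, with repetition allowed. Let $Z$ be the first tuple, in lexicographic order of positions, on which the mean of $(x,F(x))\in\mathbb R^{d+1}$ is within $\eta/\sqrt2$ of its mean on $B$. Such a tuple exists. Indeed, $\|(x,F(x))\|^2\le2$, so a random tuple has expected squared deviation at most $\eta^2/2$.

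Write $s_B(w)$ and $s_Z(w)$ for the means of $s(w,\cdot)$ over $B$ and $Z$. By Cauchy–Schwarz,
$$|s_Z(w)-s_B(w)|\le\eta\qquad\text{whenever }\|w\|\le1 .$$
Replace $\mathcal V$ by $\mathcal V\cap\{w:s_Z(w)\ge-2\eta\}$. By (6), $s_B(w_j')\ge-3r/|B|\ge-\eta$, so $w_j'$ stays in $\mathcal V$.

The old point has $s_Z(v)<-3\eta$. The new point $v_{\rm new}$ therefore satisfies $\|v_{\rm new}-v\|>\eta$. Since $v$ has least norm in a convex set containing $v_{\rm new}$,
$$\|v_{\rm new}\|^2\ge\|v\|^2+\|v_{\rm new}-v\|^2>\|v\|^2+\eta^2 .$$
So there are at most $\eta^{-2}$ updates. At the end, $v_j$ has least norm in a convex subset of $\ker P$ containing $w_j'$. This gives
$$u_i\cdot v_j=u_i\cdot w_j'=0\quad(i\in I),\qquad(w_j'-v_j)\cdot v_j\ge0.\tag{7}$$
The procedure in this step uses only $r$, the vectors $u_i$ and the examples of class $j$. The matrix $W$ enters only its analysis.

**Step 4: the classifier.** Define the compact set
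$$\Omega=\{x'\in\mathcal X:\ s(v_j,x')\ge-4\eta\text{ for some }j\in J_1\}.$$
Let $g_0=g_{I\cup J_0}$ be the classifier of Lem. 2.2. Set
$$g_{I,J}(z)=\begin{cases}I&\text{if }\mathrm{dist}(z,\Omega)>\epsilon\text{ and }g_0(z)\in I,\\ J&\text{otherwise,}\end{cases}$$
where the distance to the empty set is infinite.

For $j\in J_1$, all but at most $3r/\eta$ examples of class $j$ lie in $\Omega$, and $g_{I,J}$ is robustly correct on these. For $j\in J_0$, it is robustly correct on every inlier because $g_0$ is.

Now let $x$ be an inlier of class $i\in I$ in the sample, and let $\|z-x\|\le\epsilon$. Then $g_0(z)=i$. Suppose that $\mathrm{dist}(z,\Omega)\le\epsilon$. Then there are $x'\in\mathcal X$ and $j\in J_1$ with $\|x-x'\|\le2\epsilon$ and
$$v_j\cdot x'-(u_i\cdot x')^+\ \ge\ v_j\cdot x'-F(x')\ \ge\ \gamma-7\eta .$$
By (7), Lem. 3.4 applies to $(u_i,w_j',v_j)$. Together with (5), it gives $\gamma-7\eta\le\gamma^*(\epsilon)=\gamma-8\eta$, a contradiction. Hence $g_{I,J}(z)=I$. Since $r\le3r/\eta$, the claimed error count holds for every class.

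**Step 5: the two decoders.** Both decoders receive $r$, the updates of Step 1, the set $J_0$ and the description of $g_0$. Because $\rho\ge\Delta\geq\eta$, this takes at most
$$C\Big(\frac{|I|}{\eta^2}+\frac{|I|+|J_0|}{\rho^2}\Big)\le\frac{C|I|}{\eta^4}$$
tokens. The $I$-decoder has access to all of $\mathcal S_J$, so it recomputes every $v_j$ by running Step 3. The $J$-decoder also receives the tuples $Z$, which determine the $v_j$ and take at most $C|J|/\eta^4$ further tokens. Both then output $g_{I,J}$. $\square$

## Appendix E. Proofs of Lem. 3.6 and Prop. 3.2

**Proof of Lem. 3.6.** Put $\eta=\Delta/8$ and $\Lambda=\ln(2nK/\delta)$. Choose $W\in\mathcal W$ to minimize the largest number $r$ of outliers in any class of the sample. Apply (2) to a fixed matrix whose worst-class margin error is at most $\mathrm{opt}_\gamma(\mathcal D)+1/n$. With probability at least $1-\delta/2$,
$$r\le2n\,\mathrm{opt}_\gamma(\mathcal D)+C\Lambda.\tag{8}$$

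Suppose first that $K-1<\eta^{-2}$. Output $g_{[K]}$ from Lem. 2.2, which is described by at most $C/\eta^4$ tokens. Apply Lem. 2.1 to each $A=\{j\}$ with failure probability $\delta/(2K)$. This gives $\mathrm{err}_j\le(2r+C\Lambda/\eta^4)/n$ for all $j$, and (8) finishes this case.

Now suppose that $K-1\ge\eta^{-2}$. Relabel the classes so that $\lambda_1\ge\dots\ge\lambda_K$, and let $L=\lfloor\log_2(K+1)\rfloor$. Form the groups
$$G_h=\{2^{h-1},\dots,2^h-1\}\quad(h<L),\qquad G_L=\{2^{L-1},\dots,K\}.$$
They do not depend on the sample. Their sizes are nondecreasing, and $|G_h|\le3\cdot2^{h-1}$.

For each pair of groups, build the classifier of Lem. 3.5. For each group, build $g_{G_h}$ from Lem. 2.2. On input $z$, output $g_{G_h}(z)$ if $G_h$ wins all of its pairwise comparisons. If no group does, output label $1$. Call this classifier $g$.

At an example from $G_h$, the classifier $g$ is robustly correct whenever the $L$ classifiers involving $G_h$ all are. Each of them is an output of a $G_h$-decoder of length $C|G_h|/\eta^4$, and has $M_{G_h}\le3r|G_h|/\eta$. Apply Lem. 2.1 in these $L^2$ cases, each with failure probability $\delta/(2L^2)$. For every $h$ we obtain
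$$\frac1{|G_h|}\sum_{j\in G_h}\mathrm{err}_j(g)\le\beta_0:=\frac{CL}{n}\Big(\frac r\eta+\frac\Lambda{\eta^4}\Big).$$
Since $\lambda$ is nonincreasing, $\sum_h2^{h-1}\lambda_{2^{h-1}}\le2$. Hence
$$\sum_j\lambda_j\,\mathrm{err}_j(g)\le\sum_h\lambda_{2^{h-1}}|G_h|\,\beta_0\le6\beta_0 .$$
Substituting (8) completes the proof. $\square$

**Proof of Prop. 3.2.** Let $T=\lceil13\log_2K\rceil$ and $n=\lfloor m/(2T)\rfloor$. If $n=0$, the claim is trivial for large $C$. Otherwise, take $2T$ disjoint blocks of the sample, each with $n$ examples per class. Give every class weight $1$. In round $t=1,\dots,T$:

1. Let $\lambda$ be the normalized weights. Run Lem. 3.6 on a fresh block to obtain $g_t$.
2. On another fresh block, compute the empirical robust error $\hat e_j$ of $g_t$ on each class.
3. Mark the classes with $\hat e_j>8\sum_i\lambda_i\hat e_i$, and double their weights.

Output the plurality vote $\hat g$ of $g_1,\dots,g_T$.

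Let $\beta$ be the bound of Lem. 3.6 at failure probability $\delta/(2T)$, and let $\tau=2\ln(4KT/\delta)/n$. Condition on the earlier blocks and apply that lemma and (2). With probability at least $1-\delta$, in every round and for every $j$,
$$\sum_i\lambda_i\,\mathrm{err}_i(g_t)\le\beta,\qquad\hat e_j\le2\,\mathrm{err}_j(g_t)+\tau,\qquad\mathrm{err}_j(g_t)\le2\hat e_j+\tau .$$
A class that is unmarked in round $t$ therefore has $\mathrm{err}_j(g_t)\le32\beta+17\tau$.

By Markov's inequality, the marked classes carry at most $1/8$ of the weight in each round. The final total weight is thus at most $K(9/8)^T$. So each class is marked at most
$$\log_2K+T\log_2(9/8)\le T/4$$
times.

If $\hat g$ is not robustly correct at $(x,j)$, then at least $T/2$ of the $g_t$ are not robustly correct there. At least $T/4$ of these come from rounds in which $j$ was unmarked. Taking expectations over $x\sim\mathcal D_j$ gives $\mathrm{err}_j(\hat g)\le4(32\beta+17\tau)$. Since $n\ge m/(4T)$, this is the stated bound. $\square$

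## Appendix F. Proofs of Lem. 3.7 and Thm. 3.1

**Proof of Lem. 3.7.** Let $N=K-1$. Choose $a,b\in\mathbb B^3$ with $\|a-b\|\le2\epsilon$ and $\varphi(a),\psi(b)\ge\gamma$. Write
$$\bar a=(a_2,a_3),\qquad\bar b=(b_2,b_3)=\|\bar b\|(\cos2\theta,\sin2\theta).$$
Let $\xi=(\cos\theta,\sin\theta)$ and $\xi^\perp=(-\sin\theta,\cos\theta)$. Then
$$\alpha:=(\bar b\cdot\xi)\cos\theta=\|\bar b\|\cos^2\theta=\frac{b_2+\|\bar b\|}2,$$
so $\psi(b)=\alpha-b_1^+$.

*Construction.* Take $K^2$ orthonormal vectors $o$, $p_j$ and $q_{j,t}$, where $j\in[N]$ and $t\in[K]$. Define linear isometries $E_{j,t}:\mathbb R^2\to\mathbb R^d$ by
$$E_{j,t}(y)=(y\cdot\xi)\,p_j+(y\cdot\xi^\perp)\,q_{j,t},$$
and put
$$x_{j,t}=a_1o+E_{j,t}(\bar a),\qquad x'_{j,t}=b_1o+E_{j,t}(\bar b).$$
Both points lie in $\mathcal X$. Their midpoint $z_{j,t}$ is within $\epsilon$ of each.

For $\sigma\in[K]^N$, define $\mathcal D^\sigma$ as follows.

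- With probability $\pi$, class $K$ draws $x_{j,\sigma_j}$ for a uniform $j\in[N]$. Otherwise it draws $a_1o$.
- With probability $\pi$, class $j\in[N]$ draws $x'_{j,t}$ for a uniform $t\ne\sigma_j$. Otherwise it draws $b_1o+(\bar b\cdot\xi)p_j$.

*Separability.* Let $W^\sigma$ have rows $w_K=o$ and $w_j=E_{j,\sigma_j}(1,0)$. They are orthonormal, so $W^\sigma\in\mathcal W$. The scores are:

| Point | Score of $K$ | Score of $j$ | Other scores |
|---|---|---|---|
| $x_{j,\sigma_j}$ | $a_1$ | $a_2$ | $0$ |
| $a_1o$ | $a_1$ | $0$ | $0$ |
| any point of class $j$ | $b_1$ | $\alpha$ | $0$ |

The margin is at least $\varphi(a)$ in the first two rows and at least $\psi(b)$ in the third. So $\mathcal D^\sigma$ is $\gamma$-separable. The same margins hold when the scores are replaced by their positive parts. Following $W^\sigma$ with ReLU activations and identity layers therefore proves the claim in Remark 3.

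*Error of any learner.* Draw $\sigma$ uniformly, and reveal to the learner the indices $(j,t)$ used to generate its examples. Condition on this information and on the learner's randomness. This fixes $\hat g$.

Let $U\subseteq[N]$ be the set of indices $j$ that do not occur in the sample of class $K$. Let $s_j$ be the number of distinct indices $t$ in the sample of class $j$, and let $R_j$ be the set of the other $K-s_j$ indices. For $j\in U$, every value $\sigma_j\in R_j$ gives the observations the same likelihood. Thus $\sigma_j$ is conditionally uniform on $R_j$.

Let $f_j$ be the fraction of $t\in R_j$ with $\hat g(z_{j,t})=K$. Class $K$ suffers a robust error at $x_{j,\sigma_j}$ unless $\hat g(z_{j,\sigma_j})=K$. Its conditional expected error is therefore at least
$$\frac\pi N\sum_{j\in U}(1-f_j).$$
Class $j$ suffers a robust error at $x'_{j,t}$ whenever $t\ne\sigma_j$ and $\hat g(z_{j,t})=K$. For $j\in U$, its conditional expected error is therefore at least
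$$\frac\pi N\,f_j\,(|R_j|-1)=\pi f_j\Big(1-\frac{s_j}N\Big).$$
Hence the conditional expectation of $\mathrm{err}_K+\frac1N\sum_{j\le N}\mathrm{err}_j$ is at least
$$\frac\pi N\sum_{j\in U}\Big(1-\frac{s_j}N\Big)\ \ge\ \pi\Big(\frac{|U|}N-\frac1{N^2}\sum_{j\le N}s_j\Big).$$
Finally, $\mathbb E|U|\ge N-\pi m$ and $\mathbb Es_j\le\pi m$. The claimed bound holds on average over $\sigma$, and so for some $\sigma$. $\square$

**Proof of Thm. 3.1.**

1. Apply Prop. 3.2 with $\mathrm{opt}_\gamma(\mathcal D)=0$ and $\delta=1/(2m)$.
2. Apply Lem. 3.7 with $\pi=\min\{1,(K-1)/(4m)\}$. Its right side is at least $\pi/2$, and its left side is at most $2\,\mathbb E\max_j\mathrm{err}_j(\hat g)$.
3. Output $g_{[K]}$ from Lem. 2.2. Lem. 2.1 with $A=[K]$ and $\delta=1/(2m)$ gives $\mathbb E\sum_j\mathrm{err}_j\le CK\ell/(\rho^2m)$. Both bounds follow.
4. Let $W$ have orthonormal rows, and let class $j$ be the single point $\gamma w_j$. The margin is $\gamma$, and any two of these points are at distance $\sqrt2\,\gamma\le2\epsilon$. So a classifier is robustly correct on at most one class. $\square$

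## Appendix G. Proof of Prop. 4.1

Let $N=K-1$, and take orthonormal vectors $o$, $p_j$, $q_j$ for $j\in[N]$. Put
$$x_j=\frac{\sqrt3\,o+2p_j+2\sqrt3\,q_j}{\sqrt{19}},\qquad x_j'=\frac{\sqrt3\,o+4p_j}{\sqrt{19}}.$$
These are unit vectors. Class $K$ is uniform on $x_1,\dots,x_N$, and class $j$ is the single point $x_j'$. The orthonormal rows $w_K=o$ and $w_j=(\sqrt3\,p_j-q_j)/2$ achieve margin $\sqrt{3/19}$.

Let $U$ be the set of $j$ for which $x_j$ is not in the sample, so $|U|\ge N-m$. Multiply all inputs by $\sqrt{19}$, which does not change the predictions of the SVM. The rows
$$v_j=\frac{p_j}4,\qquad v_K=\frac{\sqrt3}4\sum_{l\in[N]\setminus U}q_l$$
have margin $1$ on the sample. So the SVM solution $V$ satisfies $\|V\|_F^2\le(N+3m)/16$.

From now on, $v_j$ denotes a row of this solution. The solution is unique, so it is invariant under simultaneous permutations of the labels and directions indexed by $U$. It also vanishes on $q_j$ for $j\in U$, since those directions are orthogonal to the sample.

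Suppose that $(v_j-v_K)\cdot x_j\le0$ for one $j\in U$, and hence for all of them. Subtracting this from $(v_j-v_K)\cdot x_j'\ge1$ gives $(v_j-v_K)\cdot p_j\ge1/2$. Thus $\|Vp_j\|^2\ge1/8$ for every $j\in U$, and
$$\frac{N-m}8\le\|V\|_F^2\le\frac{N+3m}{16}.$$
This forces $m\ge N/5$. So when $m<N/5$, every $x_j$ with $j\in U$ is misclassified, and class $K$ has error at least $1-m/N>4/5$. $\square$

For the comparison in Sec. 4, return to the original scale. In the separating matrix above, replace $w_j$ by $(\sqrt3\,p_j+q_j)/2$ for each $j\in U$. The rows remain orthonormal, and no training score changes. The new matrix assigns label $j$ to $x_j$ for each $j\in U$ and makes no other errors. Its confusion matrix has one nonzero column, with $|U|$ entries equal to $1/N$. Hence $\|\mathcal C\|_1=|U|/N\ge1-m/N$ and $\|\mathcal C\|_2=\sqrt{|U|}/N\le N^{-1/2}$.
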